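# Bounds on the Growth Rate of Piecewise Linear Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward network with $N$ hidden units, whose activation function has $t$ linear pieces, produces at most $t^N$ linear pieces along a segment. We ask what the true base of this exponential is for a given activation function $\sigma$. First, the largest number of pieces is shown to equal $\lambda(\sigma)^N$ up to a factor $t-1$, where $\lambda(\sigma)=t$ exactly when some line crosses every piece of $\sigma$. Second, every continuous activation function is shown to satisfy $\lambda\ge (t-1)^{1/3}$, and the exponent $1/3$ is optimal. The largest rate of a convex activation function is $\sqrt{2t}+O(1)$, the quantized sigmoid has rate $\Theta(t^{2/3})$, and a staircase can have rate $t^{o(1)}$. For convex activation functions and large $t$, this doubles the known lower bound on the size needed to approximate a strongly convex function, and the new bound is asymptotically attained.

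## 1. Introduction

Many lower bounds on the size of a neural network come from counting linear pieces. An accurate approximation of a curved function needs many pieces, and a small network cannot produce them [2, 3, 12].

Mehrabi, Tchamkerten and Yousefi [1] carried out this count for general feedforward networks, in which a unit may read any earlier unit. If the activation function has $t$ pieces, a network of depth $d$ and width $\omega$, with $N=d\omega$ hidden units, produces at most
$$((t-1)\omega+1)^d\le t^N \tag{1}$$
pieces along a segment. They deduced that approximating a strongly convex function within $\varepsilon$ takes at least $\frac12\log_t(1/\varepsilon)-O(1)$ hidden units.

The activation function enters (1) only through $t$. Yet a zigzag, a piecewise linear parabola and a quantized sigmoid with equally many pieces behave very differently under composition. In this paper we fix the activation function, optimize over architectures and weights, and ask by what factor a hidden unit multiplies the number of pieces in the long run. We call this factor the *growth rate*.

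We first show that the growth rate governs networks of every size, and we identify the activation functions for which $t^N$ is the right answer (Theorem 1 and Corollary 1). Our main result is a cube-root law (Theorem 2). With any continuous activation function, three units suffice to multiply the number of pieces by about $t$, and with some activation functions three units are needed. The second half of this statement rests on a geometric construction: a convex polygonal curve with $t$ edges that crosses each of its affine images only $O(\log t)$ times.

We then treat convex activation functions, with consequences for approximation (Theorem 3 and Corollary 2), and step functions (Theorems 4 and 5).

Section 2 fixes the notation. The results are stated in Section 3, set against earlier work in Section 4, and proved in Section 5.

## 2. Preliminaries

A *break point* of a function $\mathbb R\to\mathbb R$ is a point near which it is not affine. For $t\ge2$, let $\Sigma_t$ be the set of functions $\sigma$ with exactly $t-1$ break points $\xi_1<\dots<\xi_{t-1}$, called knots. Jumps are allowed, and the value at a knot is one of the two one-sided limits. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

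As in [1], a network may have any acyclic graph. Its output is an affine function of the inputs and the hidden units. Restricting the input to a line and ordering the units topologically gives the following description.

**Definition 1 (Network on a line).** Let $V_0=\operatorname{span}(1,x)$. A network with $k$ hidden units consists of functions
$$v_j\in V_{j-1},\qquad u_j=\sigma(v_j),\qquad V_j=V_{j-1}+\mathbb R u_j\qquad(1\le j\le k)$$
and an output $f\in V_k$. The set of all such outputs is denoted by $\mathcal N_k$.

**Definition 2 (Pieces and simple zeros).** A *simple zero* of $f$ is a zero near which $f$ is affine with nonzero slope. Let $Z_k$ be the largest number of simple zeros of a function in $\mathcal N_k$. Let $P_k$ be one plus the largest number of break points of a function in $\mathcal N_k$.

Thus $P_0=Z_0=1$. Any finite subset of the line can be rescaled into a given segment. Hence $P_N$ is the largest number of pieces that a network with $N$ hidden units produces along a nondegenerate segment, in any input dimension.

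**Definition 3 (Growth rate).** The growth rate of $\sigma$ is $\lambda=\lambda(\sigma)=\lim_{N\to\infty}P_N^{1/N}$.

The limit exists by part (a) of the next lemma.

**Lemma 1.** For all $k,l\ge0$:

- (a) $P_{k+l}\le P_kP_l$;
- (b) $Z_{k+l}\le P_kZ_l$;
- (c) $Z_{k+l}\ge Z_kZ_l$;
- (d) $P_{k+1}\le P_k+(t-1)Z_k$.

*Proof.* Remove the break points of $u_1,\dots,u_k$ from the line and call the remaining intervals *cells*. The elements of $V_k$ that are affine near a removed point form a proper subspace. So some element of $V_k$ breaks at all removed points, and there are at most $P_k$ cells.

On each cell, a function $f\in V_{k+l}$ agrees with a function in $\mathcal N_l$. This gives (a). It also gives (b), because adding a small constant to $f$ preserves its simple zeros and moves them into the cells.

For (c), let $f\in\mathcal N_k$ have $Z_k$ simple zeros. For small $r$, there are $Z_k$ disjoint intervals that $f$ maps affinely onto $(-r,r)$. Take $g\in\mathcal N_l$ with $Z_l$ simple zeros, rescaled so that they lie in $(-r,r)$. Then $g\circ f\in\mathcal N_{k+l}$ has at least $Z_kZ_l$ simple zeros.

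For (d), note that a break point of $u_{k+1}$ inside a cell is a simple zero of one of the $t-1$ functions $v_{k+1}-\xi_i\in\mathcal N_k$. ∎

## 3. Main Results

The first theorem shows that the growth rate determines $P_k$ for every $k$, and that it can be estimated from small networks.

**Theorem 1.** Let $\sigma\in\Sigma_t$. Then $2\le\lambda\le t$, and for every $k\ge0$,
$$\lambda^k\le P_k\le(t-1)\lambda^k, \tag{2}$$
$$Z_k\le\lambda^k\le\frac{t-1}{\lambda-1}\,Z_k. \tag{3}$$

The number $Z_1$ is the largest number of pieces of the graph of $\sigma$ that a non-vertical line crosses transversally at interior points.

**Corollary 1.** If some non-vertical line crosses all $t$ pieces of $\sigma$ in this way, then $P_N=t^N$ for every $N$. Otherwise $\lambda<t$.

*Proof.* If $Z_1=t$, then (2) and (3) give $t^N\le P_N\le P_1^N=t^N$. If $\lambda=t$, then (3) with $k=1$ gives $Z_1\ge t$. ∎

For instance, the ReLU, the hard tanh and the uniform staircase have $\lambda=t$. The next theorem determines how far below $t$ a continuous activation function can fall.

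**Theorem 2.** Every continuous $\sigma\in\Sigma_t$ satisfies
$$\lambda(\sigma)\ge(t-1)^{1/3}.$$
Conversely, for every $t\ge2$ there is a convex, hence continuous, $\sigma\in\Sigma_t$ with
$$\lambda(\sigma)=O\big((t\log t)^{1/3}\big).$$

We do not know whether the logarithm is needed. At the other end of the convex class, the rate is determined up to an additive constant.

**Theorem 3.** Every convex $\sigma\in\Sigma_t$ satisfies
$$\lambda(\sigma)\le\tfrac12+\sqrt{2t-\tfrac74}.$$
There is a convex $\sigma\in\Sigma_t$ with $\lambda(\sigma)\ge\sqrt{2t-1}$. With this activation function, $2d$ hidden units approximate $x^2$ on $[0,1]$ within $\frac18(2t-1)^{-2d}$, for every $d\ge1$.

**Corollary 2.** Let $\mathcal R\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\nabla^2g\succeq\mu I$ on its interior, where $\mu>0$. If a network with $N$ hidden units and activation function $\sigma\in\Sigma_t$ approximates $g$ uniformly within $\varepsilon$, then
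$$N\ge\frac12\log_{\lambda(\sigma)}\frac{\mu\operatorname{diam}(\mathcal R)^2}{16(t-1)^2\varepsilon}.$$
If $\sigma$ is convex, then $N\ge\log_{2t+\sqrt{2t}}(1/\varepsilon)-C$, where $C$ does not depend on $\varepsilon$.

*Proof.* Suppose the network is affine on a segment of length $h$ in the interior of $\mathcal R$. The second difference of $g$ at the endpoints and the midpoint is at least $\mu h^2/4$ and at most $4\varepsilon$, so $h\le4\sqrt{\varepsilon/\mu}$. Hence $P_N\ge\operatorname{diam}(\mathcal R)\sqrt{\mu}/(4\sqrt\varepsilon)$, as in [1], and (2) gives the first claim. For convex $\sigma$, Theorem 3 gives $\lambda^2\le2t+\sqrt{2t}$. ∎

By Theorem 3, $\log_{2t-1}(1/\varepsilon)+2$ units suffice for $x^2$ when $\varepsilon\le1$. So, for the best convex activation function, the coefficient of $\ln(1/\varepsilon)$ in the required size is asymptotic to $1/\ln t$ as $t\to\infty$.

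The last two theorems concern step functions. The first treats the quantized sigmoid, which serves as an example in [1].

**Theorem 4.** Let $\sigma(x)=\frac1t\big\lfloor t/(1+e^{-x})\big\rfloor\in\Sigma_t$. Then $\lambda(\sigma)=\Theta(t^{2/3})$.

For a $b$-bit sigmoid, each unit therefore adds $\frac23b+O(1)$ to $\log_2P_N$ in the long run, where (1) would allow $b$. The next result shows that the cube-root law needs continuity.

**Theorem 5.** For every $t\ge3$ there is a nondecreasing step function $\sigma\in\Sigma_t$ with
$$\lambda(\sigma)\le\exp\!\big(O(\sqrt{\log t\,\log\log t})\big)=t^{o(1)}.$$

## 4. Comparison with Previous Works

The bound (1) sharpened bounds of Telgarsky [2] and Yarotsky [3] by following the state transitions of Raghu et al. [5]. Hu and Zhang [7] and Goujon, Etemadi and Unser [8] gave multivariate bounds for general piecewise linear activation functions. For a given architecture, all these upper bounds depend on the activation function only through its number of pieces. The same holds for the entropy bound of Bu, Zhang and Luo [10].

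Matching constructions are known for the ReLU [4, 6]. They are also known when the activation functions may be chosen together with the weights, as in the spline networks of [8] and the Kolmogorov–Arnold networks of Su and Liu [9]. These results concern the most favorable function with $t$ pieces. Yarotsky [3, Proposition 1] showed that continuous piecewise linear activation functions simulate one another up to a factor in size that depends on $t$. Such a factor leaves the growth rate undetermined.

To our knowledge, no upper bound better than $\lambda\le t$ was available for any class in Table 1. Our upper bounds apply in particular to layered networks.

**Table 1.** Growth rates, and the size needed for a strongly convex target.

| Quantity | Previous [1] | This paper |
|---|---|---|
| $\lambda$, when no line crosses all pieces | $\le t$ | $<t$ |
| Smallest $\lambda$, continuous $\sigma$ | $\le t$ | $t^{1/3+o(1)}$ |
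| Largest $\lambda$, convex $\sigma$ | $\le t$ | $\sqrt{2t}+O(1)$ |
| $\lambda$, quantized sigmoid | $\le t$ | $\Theta(t^{2/3})$ |
| Smallest $\lambda$, any $\sigma$ | $\le t$ | $t^{o(1)}$ |
| Size lower bound, convex $\sigma$, leading term | $\frac12\log_t\frac1\varepsilon$ | $\log_{2t+\sqrt{2t}}\frac1\varepsilon$ |

Corollary 2 improves the leading term of [1, Corollary 2], itself a refinement of a bound of Liang and Srikant [12], whenever $Z_1<t$. We do not claim that it is attained for every activation function.

Several ingredients are borrowed. Lemma 1(c) is the folding argument of [2, 4], and Lemma 1(d) is a form of the transition count of [1, 5]. The interplay between $P_k$ and $Z_k$ is modeled on that between laps and horseshoes of interval maps [11]. The approximation in Theorem 3 is Yarotsky's squaring construction [3] in base $2t-1$. Counting pairs of points by their difference, as in Lemma 4, is a standard device for lattice points near convex curves.

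## 5. Analysis

We first prove Theorems 1 and 3, which follow quickly from Lemma 1. Lemmas 2 and 3 and Proposition 1 then lead to Theorem 2. Step functions are treated last.

### Proof of Theorem 1

By Lemma 1(a) and Fekete's lemma, $\lambda=\inf_{k\ge1}P_k^{1/k}$. Hence $\lambda^k\le P_k$ and $\lambda\le P_1=t$.

Parts (b) and (c) of Lemma 1 give $Z_k^m\le Z_{km}\le P_{km}$ for all $m$, so $Z_k\le\lambda^k$. A line through generic interior points of two adjacent pieces of $\sigma$ crosses both. Thus $\lambda\ge Z_1\ge2$. Lemma 1(d) now yields
$$P_k\le1+(t-1)\sum_{j<k}\lambda^j\le1+(t-1)(\lambda^k-1)\le(t-1)\lambda^k.$$

It remains to prove the upper bound in (3). By parts (d) and (b), for all $N\ge0$,
$$P_{N+k+1}\le P_{N+k}+(t-1)Z_kP_N.$$
Let $\rho>1$ solve $\rho^k(\rho-1)=(t-1)Z_k$. Induction on $N$ shows that $P_N/\rho^N$ is bounded, so $\lambda\le\rho$. Therefore $\lambda^k(\lambda-1)\le(t-1)Z_k$. ∎

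### Proof of Theorem 3

If $\sigma$ is convex, every function in $\mathcal N_1$ is convex or concave, so $Z_1\le2$. Then (3) gives $\lambda(\lambda-1)\le2(t-1)$, which is the upper bound.

Now let $\sigma$ interpolate $x^2$ at $0,2,\dots,2t$, with its first and last pieces extended to infinity. Put $m=2t-1$ and
$$T(x)=\tfrac12\big(\sigma(x)-\sigma(x+1)\big)+x+1,\qquad Q(x)=\tfrac12\big(\sigma(x)+\sigma(x+1)\big)-x-1.$$
Both functions are affine between consecutive integers. At an integer $j\in[0,m]$ we have $Q(j)=j^2$, while $T(j)$ is $0$ for even $j$ and $1$ for odd $j$. So $T-\frac12\in\mathcal N_2$ has at least $m$ simple zeros, and (3) gives $\lambda^2\ge m$.

Let $G(z)=z(1-z)$. On $[0,m]$ we have $Q(x)-x^2=G(T(x))$. For $x\in[0,1]$, set $z_0=x$ and $z_{i+1}=T(mz_i)\in[0,1]$. Then
$$G(z_i)=z_i-m^{-2}Q(mz_i)+m^{-2}G(z_{i+1}).$$
Iterating this identity gives
$$x^2=x-\sum_{i<d}m^{-2i}\big(z_i-m^{-2}Q(mz_i)\big)-m^{-2d}G(z_d).$$
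The same two units compute $z_{i+1}$ and $Q(mz_i)$. Since $0\le G\le\frac14$ on $[0,1]$, replacing $G(z_d)$ by $\frac18$ gives the claimed approximation. ∎

### Crossings with affine images

Let $\sigma\in\Sigma_t$ be convex, with graph $\Gamma$. Its edges lie on lines $\ell_i:\ y=a_ix+b_i$, where $a_1<\dots<a_t$. Its vertices are $p_i=\ell_i\cap\ell_{i+1}$, and no three of them are collinear.

**Definition 4 (Crossing number).** Let $A$ be an invertible affine map of the plane. A *crossing* of $\Gamma$ and $A\Gamma$ is a point interior to an edge of each curve, the two edges being non-parallel. Let $\chi(\sigma)$ be the largest number of crossings over all $A$.

We say that $A$ is in *general position* if no vertex of either curve lies on the other. Such maps are dense, and for them every common point is a crossing. Crossings persist under small perturbations of $A$. A segment or ray contains at most two crossings with a convex curve.

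For any affine map $A$, define
$$h_A(x)=y'-\sigma(x'),\qquad\text{where }(x',y')=A(x,\sigma(x)). \tag{4}$$
If $A$ is in general position, the zeros of $h_A$ are simple and correspond bijectively to the crossings.

**Lemma 2.** If $\sigma$ is convex, then $Z_2\le\max\{2,\chi(\sigma)\}$.

*Proof.* Write $f\in\mathcal N_2$ as $\beta\sigma(v_2)+w$ with $v_2,w\in V_1$. If $\beta=0$ or $v_1$ is constant, then $f\in\mathcal N_1$, and $f$ has at most two simple zeros.

Otherwise, after an affine change of variable and a scaling of $f$, we may assume $v_1=x$ and $\beta=-1$. Then $f=h_A$ for some affine map $A$, possibly singular. Surround the simple zeros of $f$ by disjoint intervals at whose endpoints $f$ has opposite signs. These signs persist when $A$ is perturbed to an invertible map in general position. Each interval then yields a crossing. ∎

Call $\sigma$ *generic* if the $2t$ numbers $a_i,b_i$ are algebraically independent over $\mathbb Q$. For generic $\sigma$, fix slopes $s_i\in(a_i,a_{i+1})$ such that all the $a_i,b_i,s_i$ together are algebraically independent.

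**Lemma 3.** Let $\sigma$ be convex and generic.

1. If $B$ is an invertible affine map other than the identity, then $Bp_i\in\Gamma$ for at most $60$ indices $i$.
2. If $X=(X_1,X_2)$ is a nonzero affine map, then for at most $12$ indices $i$ is there a slope $s\in\{a_i,s_i,a_{i+1}\}$ with $X_2(p_i)=sX_1(p_i)$.

*Proof.* Let $F$ be the field generated by the six coefficients of the map. Suppose that, among $m$ algebraically independent numbers, there are $r$ disjoint groups that each satisfy a nonzero polynomial equation over $F$. Comparing transcendence degrees over $\mathbb Q$ gives $m\le6+(m-r)$, so $r\le6$.

For part 1, choose for each relevant $i$ an index $j(i)$ with $Bp_i\in\ell_{j(i)}$. After clearing denominators, this is a polynomial equation over $F$ in the coefficients of $\ell_i$, $\ell_{i+1}$ and $\ell_{j(i)}$.

The equation is not an identity. This is clear if $j(i)\notin\{i,i+1\}$. In the remaining case, an identity would place $Bp$ on every non-vertical line through $p$, for every point $p$, and $B$ would be the identity.

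Since no three vertices are collinear, each index occurs as $j(i)$ at most twice. So each index belongs to at most four of the sets $\{i,i+1,j(i)\}$, and each set meets at most nine others. A greedy choice selects at least a tenth of the sets so that they are pairwise disjoint. Hence there are at most $60$ sets.

For part 2, each equation involves only $a_i,b_i,a_{i+1},b_{i+1},s_i$. It is not an identity, because the point $p_i$ and the slope $s$ vary freely and $X\ne0$. Indices of the same parity involve disjoint variables, so there are at most six of each parity. ∎

We now cut corners. Given $S\subseteq\{1,\dots,t-1\}$ and small positive numbers $\eta=(\eta_i)_{i\in S}$, let $\sigma_\eta$ be the maximum of $\sigma$ and the affine functions
$$x\mapsto\sigma(\xi_i)+\eta_i+s_i(x-\xi_i),\qquad i\in S.$$
Then $\sigma_\eta\in\Sigma_{t+|S|}$ is convex. Its graph has $t$ *old* edges, contained in those of $\Gamma$, and one *new* edge for each $i\in S$. The new edge shrinks to $p_i$ as $\eta\to0$.

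The next proposition is the key step. Cutting any number of corners increases the crossing number by at most a constant.

**Proposition 1.** If $\sigma$ is convex and generic, then $\chi(\sigma_\eta)\le\chi(\sigma)+240$ for all sufficiently small $\eta$.

*Proof.* Suppose not. Then there is a sequence $\eta\to0$, giving functions $\sigma_n$ with graphs $\Gamma_n$, and there are maps $A_n$ such that $\Gamma_n$ and $A_n\Gamma_n$ have more than $\chi(\sigma)+240$ crossings. We may take $A_n$ in general position for both $\Gamma_n$ and $\Gamma$. Label the edges of $\Gamma_n$ from left to right. After passing to a subsequence, one of two cases holds.

*Case 1: $A_n$ stays away from the identity.* Then so does $B_n=A_n^{-1}$. We claim that, for large $n$, the curve $A_n\Gamma_n$ meets at most $60$ new edges of $\Gamma_n$.

Suppose the claim fails. Along a subsequence, there is then a fixed set $W$ of $61$ vertices of $\Gamma$ with the following property. For each $p\in W$ there are points $q_n(p)\to p$ such that $B_nq_n(p)$ lies on the edge of $\Gamma_n$ with a fixed label $e(p)$.

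Each label is used by at most two vertices. Indeed, three vertices with the same label would be limits of collinear triples, and hence collinear. Passing to a further subsequence, we are in one of three situations.

- *$\|B_n\|\to\infty$ and $B_n/\|B_n\|\to X\ne0$*, where the norm is taken on the six coefficients. The zero set of $X$ lies in a line, so it contains at most two vertices. If $X(p)\ne0$, then $B_nq_n(p)\to\infty$, so $e(p)$ labels one of the two unbounded edges. Thus $|W|\le6$.
- *$B_n\to B$ with $B$ singular.* The image of $B$ lies in a line, which meets $\Gamma$ in at most two points or in one edge. Each labeled edge converges to a closed edge or a vertex of $\Gamma$, and at most six of these limits meet the line. Since $Bp$ lies in the limit of the edge $e(p)$, we get $|W|\le12$.
- *$B_n\to B$ with $B$ invertible.* Then $B$ is not the identity, and $Bp\in\Gamma$ for all $p\in W$. Lemma 3 gives $|W|\le60$.

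Each situation contradicts $|W|=61$, which proves the claim.

So at most $120$ crossings lie on new edges of $\Gamma_n$. The same argument for $A_n^{-1}$ shows that at most $120$ lie on images of new edges. All other crossings are also crossings of $\Gamma$ and $A_n\Gamma$. The total is at most $\chi(\sigma)+240$, a contradiction.

*Case 2: $A_n$ tends to the identity.* By general position, $A_n$ is not the identity. Along a subsequence we can therefore write
$$A_nz=z+\tau_nX_n(z),\qquad\tau_n\to0^+,\qquad X_n\to X\ne0.$$
Let $h_n$ and $\tilde h_n$ be the functions (4) for the map $A_n$, formed with $\sigma_n$ and with $\sigma$ respectively. We compare their numbers of zeros.

Let $J_i=[\xi_i-r,\xi_i+r]$, with $r>0$ small and fixed. The map $A_n$ moves a point of either graph with abscissa $x$ by at most a constant times $\tau_n(1+|x|)$. Hence, for large $n$, we have $h_n=\tilde h_n$ outside the interiors of the $J_i$.

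Call $i$ exceptional if it is one of the at most $12$ indices in part 2 of Lemma 3. The part of $\Gamma_n$ above $J_i$ consists of at most three segments. So $h_n$ has at most six zeros in each exceptional $J_i$.

Now let $i$ be non-exceptional. Choose an open disc $U$ around $X(p_i)$ that avoids the three lines through the origin with slopes $a_i,s_i,a_{i+1}$. If $r$ is small and $n$ is large, then $X_n(z)\in U$ for every $z\in\Gamma_n$ above $J_i$.

Let $x\in J_i$ be a zero of $h_n$, and put $z=(x,\sigma_n(x))$ and $z'=A_nz$. Both points lie on the edges of $\Gamma_n$ near $p_i$. Let $s$ and $s'$ be the slopes of their edges. The chord $z'-z=\tau_nX_n(z)$ is parallel to none of these edges, so $s\ne s'$, and the slope of the chord lies strictly between $a_i$ and $a_{i+1}$.

Thus $U$ meets the double cone of vectors with slopes in $(a_i,a_{i+1})$. Since $U$ avoids the boundary of this cone, it lies in one half of it. The first coordinate of $z'-z$ therefore has the same sign for all zeros in $J_i$, and by convexity so does $s'-s$. As $n\to\infty$,
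$$h_n'(x)=s-s'+o(1),$$
uniformly over these zeros, while $|s-s'|$ is bounded below. Hence $h_n'$ has the same sign at all zeros in $J_i$. As $h_n$ is continuous, it has at most one zero there.

If $h_n$ does have a zero in $J_i$, then $h_n(\xi_i-r)\,h_n(\xi_i+r)\le0$. The function $\tilde h_n$ takes the same values at these two points, so it also has a zero in $J_i$.

Altogether $h_n$ has at most $6\cdot12=72$ more zeros than $\tilde h_n$, which has at most $\chi(\sigma)$. This is again a contradiction. ∎

### Proof of Theorem 2

Let $\sigma\in\Sigma_t$ be continuous, and let $c_i\ne0$ be its change of slope at $\xi_i$. For small $\delta>0$,
$$\sigma(x+\delta)-2\sigma(x)+\sigma(x-\delta)=\sum_{i=1}^{t-1}c_i\max\{0,\delta-|x-\xi_i|\},$$
and the summands have disjoint supports. At least half of the $c_i$ have the same sign. Subtracting a small constant of that sign creates two simple zeros for each of them. Thus $Z_3\ge t-1$, and (3) gives $\lambda^3\ge t-1$.

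For the converse, start with a generic convex function with one knot, for which $\chi\le4$. Apply Proposition 1 repeatedly. Each time, choose the $\eta_i$ so that the result is again generic, which is possible because the intercepts of the new edges vary freely in intervals.

A round can add any number of knots up to the current number. After $\lceil\log_2(t-1)\rceil$ rounds we obtain a convex $\sigma\in\Sigma_t$ with
$$\chi(\sigma)\le4+240\lceil\log_2(t-1)\rceil.$$
By Lemma 2, $Z_2=O(\log t)$. Since $\lambda\ge2$, inequality (3) with $k=2$ gives
$$\lambda^3\le2\lambda^2(\lambda-1)\le2(t-1)Z_2=O(t\log t).\qquad∎$$

### Step functions

Let $\sigma$ be a step function that is constant on the consecutive intervals $I_0,\dots,I_{t-1}$. We call $0,\dots,t-1$ the *levels*.

Write $f\in\mathcal N_k$ as $ax+c+\sum_jc_ju_j$. The $u_j$ are step functions, so $a\ne0$ if $f$ has a simple zero. In that case the equation $f(x)=0$ expresses $x$ as an affine function of $u=(u_1(x),\dots,u_k(x))$. Distinct zeros therefore have distinct vectors $u$. Moreover, there are a fixed matrix $M$ and a fixed vector $b$ such that
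$$(v_1,\dots,v_k)=Mu+b\qquad\text{at every zero of }f. \tag{5}$$

For a set $J$ of levels, define
$$E(J)=\sum_{\Delta\in\mathbb Z}\ \max_{w\in\mathbb R}\ \#\{i:\ i\in J,\ i+\Delta\in J,\ w\in I_{i+\Delta}-I_i\},$$
where $I_{i+\Delta}-I_i$ is the set of differences. Note that $E(J)\le|J|^2$.

**Lemma 4.** Suppose $\sigma=i/t$ on $I_i$. For every partition $\mathcal J$ of the levels,
$$\lambda\le\sum_{J\in\mathcal J}\sqrt{E(J)}.$$

*Proof.* Let $f\in\mathcal N_k$ have a simple zero, and fix $J_1,\dots,J_k\in\mathcal J$. Let $Y$ be the set of level vectors $\nu=tu$ of zeros of $f$ that lie in $J_1\times\dots\times J_k$.

Count the pairs $(\nu,\nu')\in Y^2$ according to their difference $\Delta=\nu'-\nu$. By (5), the vector $w=M\Delta/t$ satisfies $w_j\in I_{\nu_j+\Delta_j}-I_{\nu_j}$ for every $j$. As $w$ depends only on $\Delta$, summing over $\Delta$ gives $|Y|^2\le\prod_jE(J_j)$.

Summing $|Y|$ over all choices of $J_1,\dots,J_k$ yields $Z_k\le\big(\sum_J\sqrt{E(J)}\big)^k$. By (3), $Z_k^{1/k}\to\lambda$. ∎

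### Proof of Theorem 4

We may assume $t\ge64$. Let $\psi(y)=\ln\frac y{1-y}$. The interval $I_i$ has endpoints $\psi(i/t)$ and $\psi((i+1)/t)$, and
$$\psi'(y)=\frac1{y(1-y)},\qquad\psi''(y)=\frac{2y-1}{y^2(1-y)^2}.$$

*Lower bound.* Put $y_i=(i+\frac12)/t-\frac12$. Near $y=0$ we have $\psi(\frac12+y)=4y+O(|y|^3)$. Hence $4y_i$ is interior to $I_i$ whenever $|y_i|\le ct^{-1/3}$, for a small absolute constant $c$. Each such point $4y_i$ is a simple zero of
$$x-4\big(\sigma(x)+\tfrac1{2t}-\tfrac12\big).$$
So $\lambda\ge Z_1\ge c't^{2/3}$ for an absolute constant $c'>0$.

*Upper bound.* Let $J$ consist of $m$ consecutive levels. Suppose that $\psi'\le D$ and $|\psi''|\ge\kappa>0$ on the union of the intervals $[i/t,(i+1)/t]$, $i\in J$.

Fix $\Delta\ne0$. If $w\in I_{i+\Delta}-I_i$, then $w$ is within $D/t$ of
$$\phi(i)=\psi((i+\Delta)/t)-\psi(i/t).$$
The sequence $\phi(i)$ is monotone, with increments of absolute value at least $\kappa|\Delta|/t^2$. So, for any $R\ge2Dt/\kappa$, a given $w$ is compatible with at most $1+R/|\Delta|$ levels $i$. Writing $\ln^+=\max\{0,\ln\}$, we obtain
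$$E(J)\le3m+2\sum_{\Delta=1}^m\min\{m,R/\Delta\}\le3m+2R\big(1+\ln^+(m^2/R)\big). \tag{6}$$

Cut $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$ for $2\le j\le\log_2t$, and at the points $\frac12\pm2^{-j}$ for $2\le j\le\frac13\log_2t$. For each resulting interval, group together the levels $i$ for which it contains $(i/t,(i+1)/t)$. The $O(\log t)$ remaining levels form singleton groups. We bound the contributions to the sum in Lemma 4.

- The singletons and the two extreme intervals contribute $O(\log t)$.
- The central interval contains $O(t^{2/3})$ levels, so it contributes $O(t^{2/3})$.
- Consider the interval $[2^{-j-1},2^{-j}]$ with $j\ge2$, or its mirror image. Here $D=O(2^j)$ and $\kappa\ge\frac12 4^j$, so we can take $m$ and $R$ of order at most $t2^{-j}$. By (6), $E(J)=O(t2^{-j}\log t)$. These intervals contribute $O(\sqrt{t\log t})$ in total.
- Consider an interval between distances $2^{-j-1}$ and $2^{-j}$ from $\frac12$. Here $D\le\frac{16}3$ and $\kappa\ge16\cdot2^{-j}$, so $m\le t2^{-j}$ and we can take $R=t2^j$. With $l=\frac13\log_2t-j\ge0$, (6) gives $E(J)=O(t^{4/3}2^{-l}(1+l))$. These intervals contribute $O(t^{2/3})$ in total.

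Hence $\lambda=O(t^{2/3})$. ∎

### Proof of Theorem 5

Fix $k\ge1$ and put $H=(k+1)!$. Let $\sigma$ have knots $1,\dots,t-1$ and take the value $K^i$ on $I_i$, where $K$ is large in terms of $k$ and $t$.

We choose $K$ as follows. There are finitely many integer polynomials of degree at most $kt$ with coefficients in $[-H,H]$. So, for large $K$, any two of them with $D(K)\ne0$ and $|D'(K)/D(K)|\le1$ satisfy $\deg D'\le\deg D$, and $D'(K)/D(K)$ is within $1/(2kt)$ of the limit of $D'/D$ at infinity. This limit is a fraction with numerator in $[-H,H]$ and denominator in $[1,H]$. There are at most $3H^2$ such fractions.

Let $f\in\mathcal N_k$ have a simple zero. Divide the vectors $u$ of its zeros into $4^k$ classes, according to whether the level of each unit is $0$, is $t-1$, or is intermediate and even, or intermediate and odd.

Fix a class $Y$ with at least two members. Let $w(u)$ list the values $v_j$ of the units with intermediate levels. By (5), $w$ is an affine function of $u$. Two distinct members of $Y$ differ by at least two in some intermediate level, so
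$$1<\|w(u)-w(u')\|_\infty\le t\qquad(u\ne u'\text{ in }Y). \tag{7}$$

Let $r\le k$ be the affine dimension of $Y$. Choose $r$ coordinates onto which the affine hull of $Y$ projects bijectively. Choose $u^0,\dots,u^r\in Y$ whose projections span a simplex of largest volume. Every $u\in Y$ can be written as
$$u=u^0+\sum_{i=1}^r\beta_i(u^i-u^0).$$
By Cramer's rule, $\beta_i$ is a quotient of two determinants of order $r+1$ whose entries are powers of $K$. These determinants are polynomials in $K$ of the kind considered above, and $|\beta_i|\le1$ by the choice of the simplex. So each $\beta_i$ is within $1/(2kt)$ of one of the $3H^2$ fractions.

If two members $u,u'$ of $Y$ give the same $r$ fractions, the upper bound in (7) yields
$$\|w(u)-w(u')\|_\infty\le r\cdot\frac1{kt}\cdot t\le1.$$
The lower bound in (7) then forces $u=u'$. Thus $|Y|\le(3H^2)^k$ and $Z_k\le(12H^2)^k$. By (3) and $\lambda\ge2$,
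$$\lambda\le12\,\big((k+1)!\big)^2\,t^{1/k}.$$
Taking $k=\big\lceil\sqrt{\ln t/\ln\ln t}\,\big\rceil$ completes the proof. ∎

## References

[1] M. Mehrabi, A. Tchamkerten and M. I. Yousefi. Bounds on the approximation power of feedforward neural networks. *ICML*, 2018.

[2] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[3] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[4] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

[5] M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. *ICML*, 2017.

[6] T. Serra, C. Tjandraatmadja and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

[7] Q. Hu and H. Zhang. Nearly-tight bounds on linear regions of piecewise linear neural networks. arXiv:1810.13192, 2018.

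[8] A. Goujon, A. Etemadi and M. Unser. On the number of regions of piecewise linear neural networks. arXiv:2206.08615, 2022.

[9] Y. Su and Y. Liu. Tight asymptotic bounds on the maximum number of linear regions of piecewise-linear Kolmogorov–Arnold networks. arXiv:2611.07973, 2026.

[10] K. Bu, Y. Zhang and Q. Luo. Depth-width trade-offs for neural networks via topological entropy. arXiv:2010.07587, 2020.

[11] M. Misiurewicz and W. Szlenk. Entropy of piecewise monotone mappings. *Studia Mathematica* 67, 1980.

[12] S. Liang and R. Srikant. Why deep neural networks for function approximation? *ICLR*, 2017.
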